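# A Sharp Sample Threshold for Blind Deconvolution by Randomly Initialized Wirtinger Flow with a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies noiseless Fourier–Gaussian blind deconvolution of unit vectors in $\mathbb C^K$ by Wirtinger flow, started from random unit vectors and run with any fixed step size $\eta\in(0,1)$. For worst-case incoherent filters, we locate the required number $m$ of measurements at
$$m_*=K\exp\sqrt{8\log\tfrac1{1-\eta}\,\log K},$$
up to a factor $1+o(1)$ in the exponent. Two statements hold with probability tending to one as $K\to\infty$. If the filter has coherence $\mu$ and $(\mu\log K)^Cm_*\le m\le K^4$, the method reaches accuracy $\epsilon$ in $O(\sqrt{\log K}+\log(1/\epsilon))$ iterations. If $K\log^{C_\eta}K\le m\le m_*$, there are filters with $\mu\le\exp(O(\log^{1/4}K))$ on which the iterates diverge to infinity. These filters have polylogarithmic coherence when $m/K$ is polylogarithmic. Hence no sample size of the form $K\,\mathrm{poly}(\mu,\log K)$ guarantees convergence from a random start at a fixed step size. Such a sample size is known to suffice from a spectral start when the fixed step is small.

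## 1 Introduction

In the subspace model of blind deconvolution (BD), a filter $h^\star\in\mathbb C^K$ and a signal $x^\star\in\mathbb C^K$ are observed through
$$y_j=b_j^Hh^\star x^{\star H}a_j,\qquad 1\le j\le m. \tag{1}$$
The vectors $a_j\sim\mathcal{CN}(0,I_K)$ are independent. The $b_j^H$ are the rows of the partial Fourier matrix $B\in\mathbb C^{m\times K}$, with $B_{jk}=m^{-1/2}e^{-2\pi i(j-1)(k-1)/m}$. The model describes a randomly coded message sent through an unknown channel with $K$ taps.

### 1.1 Related Works

Convex programming solves (1) from a nearly linear number of measurements when the filter is incoherent (Ahmed et al., 2014). So do several nonconvex methods that begin with a spectral estimate (Li et al., 2019; Ma et al., 2018; Pinilla & Egiazarian, 2027). In particular, Ma et al. (2018) prove that spectrally initialized Wirtinger flow converges with a small constant step size once $m\gtrsim\mu^2K\log^9m$.

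For phase retrieval, a random start can replace the spectral one at only a logarithmic cost (Chen et al., 2019). A similar result holds for alternating least squares in rank-one Gaussian matrix sensing (Lee & Stöger, 2022).

Our starting point is the work of Anonymous (2027), who ask whether the algorithm of Ma et al. works for BD from a random start, and what governs its transient. Their guarantee needs $m\gtrsim K^3\log^{11}m$ and a vanishing step size $\eta\lesssim\log^{-5}m$. They observe that the product of the two iterate norms dips before the signal emerges, and their experiments suggest a nearly linear sample size. We show that at a fixed step size the dip is much deeper, and that its depth determines the sample size.

Dong & Shi (2019) and Dong et al. (2018, Theorem 1) state a random-initialization guarantee for blind demixing. For one source, it asserts convergence with $\eta\asymp1$ when $m\gtrsim\mu^2K\log^{12}m$. Theorem 2 below contradicts that statement, with its Gaussian starting point read as circular complex. The argument of Dong et al. keeps the components orthogonal to the truth above a constant throughout the transient (their equations (34)–(35)). These components in fact decay geometrically.

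Several of our tools have earlier sources.

- Leave-one-out arguments for BD are due to Ma et al. (2018). Deleting one Gaussian direction and taking a union bound over a net is close to the virtual sequences of Stöger & Zhu (2024).
- Uniform estimates for spectrally flat factors appear in Li et al. (2019).
- Stöger & Soltanolkotabi (2021) show that small iterates follow a power method.
- Li et al. (2024) obtain Newton-type convergence of scaled gradient descent at $\eta=1/2$ inside the signal subspace. This corresponds to the classical case of the Heron map in Section 4.
- Lemma 9 uses a convexity argument familiar from the higher-order power method (Kofidis & Regalia, 2002).

### 1.2 Main Contributions

- We prove convergence from a random start for every fixed $\eta\in(0,1)$ when $(\mu\log K)^Cm_*\le m\le K^4$. The transient lasts $\Theta(\sqrt{\log K})$ iterations.
- We prove divergence for every $m$ between $K\log^{C_\eta}K$ and $m_*$. Any filter of coherence at most $\log K$ becomes a counterexample after a perturbation of norm $K^{-1/2+o(1)}$.
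- Together, these results identify the leading constant of $\log(m/K)$ at the worst-case threshold. For small fixed steps, they separate random from spectral initialization by more than any power of $\log K$.

## 2 Wirtinger Flow with a Fixed Step Size

Let $l_j=b_j^Hhx^Ha_j-y_j$ and $f(h,x)=\sum_j|l_j|^2$. The Wirtinger gradients are $\nabla_hf=\sum_jl_jb_ja_j^Hx$ and $\nabla_xf=\sum_j\bar l_ja_jb_j^Hh$.

The algorithm draws $h^0$ and $x^0$ uniformly from the complex unit sphere, independently of each other and of the data. It then iterates
$$h^{t+1}=h^t-\eta\frac{\nabla_hf(h^t,x^t)}{\|x^t\|^2},\qquad x^{t+1}=x^t-\eta\frac{\nabla_xf(h^t,x^t)}{\|h^t\|^2}. \tag{2}$$
This is the update of Ma et al. (2018) with the initialization of Anonymous (2027). We measure the error by $\mathrm{err}_t=\|h^tx^{tH}-h^\star x^{\star H}\|_F$, which is unaffected by the scaling ambiguity.

## 3 Main Results: The Sample Threshold

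The ground truth is deterministic, with $\|h^\star\|=\|x^\star\|=1$. The coherence of a unit vector $h$ is $\sqrt m\|Bh\|_\infty$, and $\mu$ denotes the coherence of $h^\star$. Put
$$\lambda=\log\frac1{1-\eta},\qquad t_*=\sqrt{\frac{\log K}{2\lambda}},\qquad r_*=e^{2\lambda t_*},\qquad m_*=Kr_*^2=Ke^{\sqrt{8\lambda\log K}}.$$
Limits are taken as $K\to\infty$ with $\eta$ fixed. They are uniform over the sample sizes and ground truths allowed in each statement.

**Theorem 1 (Convergence above the threshold).** *There is a numerical constant $C$ with the following property. Fix $\eta\in(0,1)$ and $\varrho$ with $\max(1-\eta,2\eta-1)<\varrho<1$. If $(\mu\log K)^Cm_*\le m\le K^4$, then with probability $1-o(1)$,*
$$\mathrm{err}_t\ge\tfrac12\quad\text{for }t\le t_*/2,\qquad \mathrm{err}_t\le\varrho^{\,t-3t_*}\quad\text{for }t\ge3t_*.$$

*Proof.* See Appendices A–D. □

**Theorem 2 (Divergence below the threshold).** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $K\log^{C_\eta}K\le m\le m_*$, there is a number $\nu=\nu(K,m,\eta)$ with*
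$$0<\nu\le(\log K)^{C_\eta}\exp\sqrt{2\lambda\log(m/K)}$$
*such that the following holds. Let $h^\circ$ be any unit vector of coherence at most $\log K$, let $\mathbf 1$ be the all-ones vector, and set*
$$h^\star=\frac{h^\circ+\nu\mathbf 1/K}{\|h^\circ+\nu\mathbf 1/K\|}.$$
*Then $\mu\le2(\log K+\nu)$ for large $K$. For every unit $x^\star$, with probability $1-o(1)$,*
$$\|h^t\|\,\|x^t\|\ge K^{\,t-t_*}\qquad\text{for all }t\ge t_*.$$
*The same holds if $h^0$ and $x^0$ are drawn independently from $\mathcal{CN}(0,I_K/K)$.*

*Proof.* See Appendices A–C and E–F. □

**Corollary 3 (Worst-case sample size).** *Fix $\eta\in(0,1)$.*

*(a) Let $M_K$ be the least integer such that, for every $M_K\le m\le K^4$ and every ground truth with $\mu\le\exp(\log^{1/3}K)$, we have $\mathrm{err}_t\to0$ with probability at least $1/2$. Then*
$$\log(M_K/K)=\sqrt{8\lambda\log K}+O(\log^{1/3}K).$$

*(b) For every fixed $k\ge1$ there are instances with $\mu\le\log^{C_\eta+1}K$ and $m\ge K(\mu\log K)^k$ on which $\mathrm{err}_t\to\infty$ with probability $1-o(1)$.*

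*Proof.* Theorem 1 gives the upper bound in (a). For the lower bound, apply Theorem 2 with $m=\lfloor m_*\rfloor$ and $h^\circ$ a coordinate vector. The resulting filter has $\log\mu=O(\log^{1/4}K)$. For (b), apply it with $m=\lceil K\log^{k(C_\eta+2)}K\rceil$. □

For $k\ge10$, the instances in (b) satisfy the hypothesis of Ma et al. (2018). Thus, for a small fixed $\eta$, the same iteration on the same data converges from the spectral start and diverges from the random one.

## 4 Why the Threshold Appears

This section is informal. The proofs do not rely on it.

### 4.1 Above the threshold: a deep dip followed by Heron's iteration

While the iterates are nearly orthogonal to the truth, each norm shrinks by the factor $1-\eta$ per step. Hence $R_t=\|h^t\|\|x^t\|\approx e^{-2\lambda t}$.

The denominators in (2) multiply the relative signal component by about $1+\eta/((1-\eta)R_t)$ per step. Starting from $K^{-1/2}$, that component has size about $K^{-1/2}e^{\lambda t^2}$ at time $t$. It becomes dominant at time $t_*$, when $R_t\approx1/r_*$.

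From then on, the scalar $\sigma_t=(h^{\star H}h^t\,x^{tH}x^\star)^{1/2}$ follows the damped Heron map
$$\mathsf H(\sigma)=(1-\eta)\sigma+\eta/\sigma. \tag{3}$$
Every orbit of this map in the right half-plane converges to $1$, although it may first overshoot by a large factor.

The sampling error in the data matrix has size about $\sqrt{K/m}$, and it too is divided by $R_t$. It stays harmless if $\sqrt{K/m}\ll1/r_*$, which is the condition $m\gg m_*$.

### 4.2 Below the threshold: a localized mode blows up first

The offset $\nu\mathbf 1/K$ carries almost no energy, but it places a narrow peak in the spectrum of the filter. The peak gives the data matrix an extra singular value of order $\nu\sqrt{K/m}$. The associated singular vectors are concentrated on about $m/K$ measurements.

If $m\le m_*$, the dip takes $R_t$ below this singular value before the signal emerges. The localized mode then grows. The loss is so sharply curved along this mode that the cubic term of the gradient takes over while the mode is still tiny. Within $O(\log\log K)$ further steps it dominates the iterate. The iterate is then trapped in a region where every step increases its norm.

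## 5 Conclusion and Limitations

At a fixed step size, randomly initialized Wirtinger flow needs oversampling $\exp((1+o(1))\sqrt{8\lambda\log K})$ for worst-case incoherent filters, in the sense of Corollary 3. The cause is the dip in the iterate norms, which amplifies small spectral peaks together with the signal.

The results have the following limits.

- They are asymptotic, and we report no experiments. For $K=128$ and $\eta=0.1$, the ratio $m_*/K$ is below $8$, so there is no conflict with the nearly linear transition observed by Anonymous (2027).
- Theorem 2 uses a tuned offset. We do not prove divergence for an unperturbed random filter.
- Vanishing or adaptive step sizes and noisy data are not covered.
- We have not optimized the power of $\mu$ in Theorem 1, so it does not replace the $K^3$ bound for highly coherent filters.

## A Coordinates and Conventions

The only outside probabilistic results we use are standard concentration inequalities: those of Bernstein and Hoeffding, and concentration of Lipschitz functions for Gaussian and spherical measure (Vershynin, 2018).

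Let $A$ have rows $a_j^H$, and put $g=Ax^\star$, $\delta=\sqrt{K/m}$ and $\kappa=\eta/(1-\eta)$. The symbol $\odot$ denotes the entrywise product, and $|\cdot|^2$ acts entrywise on vectors. Thus $y=Bh^\star\odot\bar g$. Define $\mathcal A(Z)_j=b_j^HZa_j$, so that $\mathcal A^*(y)=B^H\mathrm{diag}(y)A$. Set
$$T_v=B^H\mathrm{diag}(|Av|^2)B,\qquad S_u=A^H\mathrm{diag}(|Bu|^2)A,\qquad N=\mathcal A^*(y)-h^\star x^{\star H}.$$
The gradients are $\nabla_hf=T_xh-\mathcal A^*(y)x$ and $\nabla_xf=S_hx-\mathcal A^*(y)^Hh$.

For $z=(u,v)$ and $r\ge0$, define the sampling error $\mathcal D=(\mathcal D_h,\mathcal D_x)$ by
$$\mathcal D_h(z;r)=(T_v-\|v\|^2I)u-rNv,\qquad \mathcal D_x(z;r)=(S_u-\|u\|^2I)v-rN^Hu.$$
Write $u=ph^\star+u_\perp$ and $v=qx^\star+v_\perp$ for the orthogonal decompositions. For any $a,b>0$, put $u=h^t/a$, $v=x^t/b$ and $r=1/(ab)$. Then (2) reads
$$\frac{e^\lambda h^{t+1}}a=u+\frac\kappa{\|v\|^2}\big[rqh^\star-\mathcal D_h(z;r)\big],\qquad \frac{e^\lambda x^{t+1}}b=v+\frac\kappa{\|u\|^2}\big[rpx^\star-\mathcal D_x(z;r)\big]. \tag{4}$$

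The projection $P=BB^H$ is a Dirichlet kernel. With $|j-k|$ denoting cyclic distance,
$$|P_{jk}|\le\frac2{\delta^{-2}+|j-k|},\qquad \sum_k|P_{jk}|^2=\delta^2,\qquad \sum_k|P_{jk}|=O(\log m). \tag{5}$$

**Small parameters.** Throughout, $m\le K^4$, and $L\ge\log^3K$ is an upper bound for the coherence of $h^\star$. We put $\xi=L^{-C_0}$ and assume $\delta\le\xi^4$. The notation $X\preceq Y$ means $X\le L^CY$ for a numerical constant $C$ that does not depend on $C_0$ or on the iteration number. We take the numerical constant $C_0$ larger than all these exponents. In particular, $X\preceq\xi^{k+1}$ implies $X\le\xi^k$.

**Compatible pairs.** In Appendices D and F we fix $\epsilon_0>0$ and prove the conclusion with probability $1-\epsilon_0-o(1)$. This suffices because $\epsilon_0$ is arbitrary. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may then depend on $\eta$, $\varrho$ and $\epsilon_0$.

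Call $(p,q)\in\mathbb C^2$ *compatible of size $s$* if $|p|\asymp|q|\asymp s$ and $|\arg(p\bar q)|\le\pi-c$ for a constant $c>0$. Let $J(p,q)=(q,p)$. We use three facts.

- **(C1)** The correlations of $h^0$ and $x^0$ with two fixed unit vectors are compatible of size $K^{-1/2}$, with probability arbitrarily close to one for suitable constants. Indeed, after multiplication by $\sqrt K$ they converge in law to independent complex Gaussians.
- **(C2)** If all $\gamma_i\ge0$, then $\prod_i(I+\gamma_iJ)$ preserves compatibility and multiplies the size by $\prod_i(1+\gamma_i)$. The constants do not depend on the number of factors. Indeed, the product is $aI+bJ$ with $a,b\ge0$, and both outputs lie in the convex sector spanned by $p$ and $q$.
- **(C3)** Compatibility survives relative errors $o(1)$ and multiplication of the entries by comparable positive numbers.

## B Uniform Control of the Sampling Error

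This section shows that $\mathcal D$ is small and has a small Lipschitz constant on pairs that are spread across the measurements.

**Lemma 4.** *With probability $1-o(1)$,*
$$\|A\|\le3\sqrt m,\qquad \max_{j,k}|(AA^H-KI)_{jk}|\le L\sqrt K,\qquad \max_j\|a_j\|\le2\sqrt K,$$
$$\|g\|_\infty\le L,\qquad \|Ax^0_\perp\|_\infty\le L,\qquad \|Bh^0_\perp\|_\infty\le2Lm^{-1/2}.$$
*Moreover, let $v_1,v_2\in\{x^\star,x^0_\perp\}$ and $\zeta_j=\overline{(Av_1)_j}(Av_2)_j-v_1^Hv_2$. Then all absolute row and column sums of $P\,\mathrm{diag}(\zeta)P$ are $\preceq\delta$. In particular, $\|B^H\mathrm{diag}(\zeta)B\|\preceq\delta$.*

*Proof.* The displayed estimates follow from standard tail bounds and a union bound.

Given $x^0$, the $\zeta_k$ are independent, centered and subexponential. Bernstein's inequality gives, simultaneously for all $j,l$,
$$|(P\,\mathrm{diag}(\zeta)P)_{jl}|\preceq\Big(\sum_k|P_{jk}P_{kl}|^2\Big)^{1/2}\le\frac{8\delta}{\delta^{-2}+|j-l|}.$$
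The last step uses (5) and the fact that one of $|j-k|$ and $|k-l|$ is at least $|j-l|/2$. Summing over $j$ or $l$ proves the claim about row and column sums. The Schur test gives the operator norm. □

Call a filter vector $u$ *flat* if $\|Bu\|_\infty\le L^3m^{-1/2}$. Call a signal vector $v$ *flat* if $\|v\|\le L^3$ and $\|Av\|_\infty\le L^3$. Define
$$\Xi(u_1,u_2,v_1,v_2)=\sum_j\overline{(Bu_1)_j}(Bu_2)_j\Big[\overline{(Av_1)_j}(Av_2)_j-v_1^Hv_2\Big].$$

**Lemma 5.** *With probability $1-o(1)$ over $A$, the bound $|\Xi|\preceq\delta$ holds uniformly in each of two cases:*

*(i) $u_1,u_2$ are flat and $v_1,v_2$ are unit vectors;*

*(ii) one of $u_1,u_2$ and one of $v_1,v_2$ are flat, and the other two arguments are unit vectors.*

*Proof.* Put $c_j=\overline{(Bu_1)_j}(Bu_2)_j$ and $s=C'K\log m$, with $C'$ a large numerical constant.

In case (i), $|c_j|\le L^6/m$. For fixed arguments, Bernstein's inequality gives $|\Xi|\preceq\sqrt{s/m}+s/m\preceq\delta$, except with probability $4e^{-s}$.

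In case (ii), suppose that $v_1$ is flat. The other possibility is symmetric. Replace $(Av_1)_j$ by its projection onto the disc of radius $L^4$. This does not change $\Xi$ when $v_1$ is flat. For every fixed $v_1$ of norm at most $L^3$, the modified brackets are independent and have subgaussian norm $\preceq1$. Their means are $\preceq e^{-L^2/4}$. Also $\|c\|_2\le L^3m^{-1/2}$ and $\|c\|_1\le L^3$. Hoeffding's inequality shows that the modified sum is $\preceq\sqrt{s/m}\preceq\delta$, except with probability $4e^{-s}$.

On the event $\|A\|\le3\sqrt m$, both sums are $m^{10}$-Lipschitz in their arguments. The deterministic parameter sets have $m^{-20}$-nets of cardinality $e^{O(K\log m)}$. A union bound completes the proof. □

Call $z=(u,v)$ *regular* if $u$ and $v$ are flat and $\|T_v-\|v\|^2I\|\le\xi^2$. Call $r\ge0$ *admissible* if $\delta(1+r)\le\xi^4$.

**Lemma 6.** *Assume the event of Lemma 5 and $\|g\|_\infty\le L$. Then $\|N\|\preceq\delta$. For regular $z,z'$ and admissible $r,r'$, we have $\|S_u-\|u\|^2I\|\preceq\delta$ and*
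$$\|\mathcal D(z;r)\|\preceq\xi^4,\qquad \|\mathcal D(z;r)-\mathcal D(z';r')\|\preceq\xi^2\big(\|z-z'\|+|r-r'|\big).$$
*The real derivative of $\mathcal D(\cdot\,;r)$ at $z$ also has norm $\preceq\xi^2$.*

*Proof.* For a unit vector $w$,
$$w^HNv=\Xi(w,h^\star,x^\star,v),$$
$$w^H(T_v-\|v\|^2I)u=\Xi(w,u,v,v),\qquad w^H(S_u-\|u\|^2I)v=\Xi(u,u,w,v).$$
Lemma 5 therefore gives the bounds on $N$, $S_u$ and $\mathcal D$. The differences of the last two expressions between $z$ and $z'$ are
$$\Xi(w,u-u',v,v)+\Xi(w,u',v,v-v')+\Xi(w,u',v-v',v'),$$
$$\Xi(u,u,w,v-v')+\Xi(u,u-u',w,v')+\Xi(u-u',u',w,v').$$
The first term is at most $\xi^2\|u-u'\|$ by regularity. Lemma 5 covers the other five. The derivative consists of the same terms, with $z'=z$ in the flat arguments. □

## C Finite-Sample Control of the Trajectory

The iterates are very sensitive to perturbations along the truth. We therefore treat their signal coefficients and norms as external parameters, and prove estimates that hold for all values of these parameters at once.

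Let $n=\lceil\log^2K\rceil$. A *control* consists of admissible numbers $r_t$ and complex numbers $p_t,q_t,\alpha_t,\alpha'_t,c_{ts},c'_{ts}$ of modulus at most $L$, where $0\le t\le n$ and $0\le s<t$. It generates a *driven sequence* $z^t=(u^t,v^t)$ by
$$\begin{aligned}u^t&=p_th^\star+\alpha_th^0_\perp+\varepsilon_u^t,&\qquad \varepsilon_u^t&=\sum_{s<t}c_{ts}\,[\mathcal D_h(z^s;r_s)]_\perp,\\ v^t&=q_tx^\star+\alpha'_tx^0_\perp+\varepsilon_v^t,&\qquad \varepsilon_v^t&=\sum_{s<t}c'_{ts}\,[\mathcal D_x(z^s;r_s)]_\perp.\end{aligned}$$
A shorter control can be extended by zeros. Put $\varepsilon^t=(\varepsilon_u^t,\varepsilon_v^t)$ and
$$\Theta_t=K^{-1/2}+\max_{s\le t}(|p_s|+|q_s|).$$

**Lemma 7.** *Let $\mathcal L$ be a family of at most $m$ vectors in $\mathbb C^m$ that is determined by $g$. With probability $1-o(1)$, the following holds simultaneously for all controls and all $t\le n$. The pair $z^t$ is regular, and*
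$$\|\varepsilon^t\|\le\xi^3,\qquad \|B\varepsilon_u^t\|_\infty\le\xi^3m^{-1/2},\qquad |\ell^HA\varepsilon_v^t|\le\xi^3(\|\ell\|_2+\delta\|\ell\|_1)\quad(\ell\in\mathcal L), \tag{6}$$
$$|h^{\star H}\mathcal D_h(z^t;r_t)|+|x^{\star H}\mathcal D_x(z^t;r_t)|\le\xi\,\Theta_t. \tag{7}$$

*Proof.* We work on the events of Lemmas 4 and 5.

*Step 1: auxiliary sequences.* Enlarge $\mathcal L$ by the coordinate vectors and by the $m$ vectors with $\ell^H=(P_{kj}y_j)_j$, for $1\le k\le m$. Rescale each nonzero $\ell$ so that $\|\ell\|_2+\delta\|\ell\|_1=1$. Adding a multiple of the first coordinate vector, with coefficient of modulus at most $2$, turns it into a unit vector with $\|\ell\|_1\le3/\delta$.

Let $\mathcal L_1$ consist of these unit vectors and the coordinate vectors. By linearity, the last part of (6) follows once $|\ell^HA\varepsilon_v^t|\preceq\xi^4$ for all $\ell\in\mathcal L_1$.

For $\ell\in\mathcal L_1$, set
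$$w=(I-x^\star x^{\star H})A^H\ell,\qquad \check A=A-\ell w^H.$$
Then $\check Ax^\star=g$. The vector $w$ is standard Gaussian on the orthogonal complement of $x^\star$, and it is independent of $(\check A,h^0,x^0)$.

Fix a deterministic $m^{-100}$-net of the controls in the maximum norm. Its cardinality is $e^{O(\log^5K)}$. For each net point and each $\ell$, let $\check z^t$ and $\check\varepsilon^t$ be generated with $\check A$ in place of $A$. Write $\check{\mathcal D}$ for the corresponding sampling error.

These sequences are independent of $w$, and $L^2\ge\log^6K$. A union bound therefore shows that, with probability $1-o(1)$, all of them satisfy
$$\|w\|\le2\sqrt K,\qquad |w^H\check v^t|\le L\|\check v^t\|,\qquad |w^H\check\varepsilon_v^t|\le L\|\check\varepsilon_v^t\|. \tag{8}$$

*Step 2: proof of (6).* Take any control and its nearest net point. We prove by induction that (6) holds for the enlarged family, and that
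$$\|\varepsilon^t-\check\varepsilon^t\|\le\xi^3K^{-1/2}\qquad(\ell\in\mathcal L_1). \tag{9}$$
Both statements are trivial at time zero. Assume them up to time $t$, and let $s\le t$.

The vector $v_0=v^s-\varepsilon_v^s$ is a combination of $x^\star$ and $x^0_\perp$ with coefficients at most $L$. Lemma 4 gives $\|T_{v_0}-\|v_0\|^2I\|\preceq\delta$. By (6) and (9), both $v^s$ and $\check v^s$ differ from $v_0$ by $O(\xi^3)$, in Euclidean norm and in the norm $\|A\,\cdot\,\|_\infty$. Similarly, $\|Bu^s\|_\infty$ and $\|B\check u^s\|_\infty$ are $O(L^2m^{-1/2})$. Hence both $z^s$ and $\check z^s$ are regular with respect to $A$.

Next compare $\mathcal D$ and $\check{\mathcal D}$ at $(u,v)=\check z^s$. Put $\chi=w^Hv$, so that $\check Av=Av-\chi\ell$. Then
$$\mathcal D_h-\check{\mathcal D}_h=B^H\big[(|Av|^2-|\check Av|^2)\odot Bu-r\chi\,y\odot\ell\big],$$
$$\mathcal D_x-\check{\mathcal D}_x=\chi A^H(|Bu|^2\odot\ell)+w\,\ell^H\big[|Bu|^2\odot\check Av-r\,\bar y\odot Bu\big].$$
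Here $|\chi|$, $\|Av\|_\infty$ and $\|\check Av\|_\infty$ are $\preceq1$, while $\|Bu\|_\infty$ and $\|y\|_\infty$ are $\preceq m^{-1/2}$. Also $\|w\|\,\|\ell\|_1\le6\sqrt m$. Both differences are therefore $\preceq(1+r)m^{-1/2}\le\xi^4K^{-1/2}$.

Insert this estimate and Lemma 6 into the sums that define $\varepsilon$ and $\check\varepsilon$. Rounding the control contributes at most $m^{-50}$. For all $s\le t+1$ we obtain
$$\|\varepsilon^s\|\preceq\xi^4,\qquad \|\varepsilon^s-\check\varepsilon^s\|\preceq(\xi^5+\xi^4)K^{-1/2}.$$
This proves (9) at time $t+1$. Since $\varepsilon_v^s\perp x^\star$, (8) gives
$$|\ell^HA\varepsilon_v^s|=|w^H\varepsilon_v^s|\le L\|\check\varepsilon_v^s\|+2\sqrt K\,\|\varepsilon^s-\check\varepsilon^s\|\preceq\xi^4.$$
In particular, $\|A\varepsilon_v^s\|_\infty\preceq\xi^4$.

It remains to bound $B\varepsilon_u^{t+1}$. At any time $s\le t$, with the time index suppressed,
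$$B\mathcal D_h=P\big[(|Av|^2-\|v\|^2)\odot Bu\big]-rP\big[(\bar g\odot Av_0-x^{\star H}v_0)\odot Bh^\star\big]-rP[y\odot A\varepsilon_v].$$
We estimate this in the maximum norm.

- Replacing $v$ by $v_0$ in the first term costs $\preceq\xi^4m^{-1/2}$, by (5) and the bounds just proved.
- After this replacement, the first two terms are $\preceq(1+r)\delta m^{-1/2}$. This follows from Lemma 4, because $Bu=PBu$ and $Bh^\star=PBh^\star$.
- The vectors $\ell^H=(P_{kj}y_j)_j$ satisfy $\|\ell\|_2+\delta\|\ell\|_1\preceq\delta m^{-1/2}$. By (6), the last term is $\preceq r\delta m^{-1/2}$.

Thus $\|B\mathcal D_h\|_\infty\preceq\xi^4m^{-1/2}$. Removing the component along $h^\star$ adds at most $Lm^{-1/2}\|\mathcal D_h\|$. Summing over $s$ closes the induction.

*Step 3: proof of (7).* Take a net point and set all its coefficients $p_s,q_s$ to zero. Call the result a null control. Condition on $A$, and let $G$ be the set of initial pairs $(h^0,x^0)$ for which the null sequence is regular up to time $n$.

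The map $\mathcal D(\cdot\,;r)$ is odd. Hence $G=-G$, and the null sequence is an odd function of the initial pair. By Lemma 6 and induction, this function is $2L$-Lipschitz on $G$. So the real and imaginary parts of $h^{\star H}\mathcal D_h$ and $x^{\star H}\mathcal D_x$ along the null sequence are odd on $G$, with Lipschitz constant $\preceq\xi^2$.

Extend each of these functions to the product of the two spheres with the same Lipschitz constant, and take the odd part of the extension. The result agrees with the original function on $G$ and has mean zero. By concentration on the spheres, it is $\preceq\xi^2K^{-1/2}$ except with probability $4e^{-cL^2}$. We take a union bound over the net and over $t$. By Step 2, the actual initial pair lies in every set $G$.

Finally, compare an arbitrary control with the null control of its nearest net point. Both sequences are regular. Lemma 6 and induction show that they stay within $2\Theta_t$ of each other up to time $t$. One more application of Lemma 6 shows that the left side of (7) is $\preceq\xi^2\Theta_t$. □

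## D Convergence above the Threshold

*Proof of Theorem 1.* Take $L=\mu\log^3K$. If $C$ is large, every $r\le Lr_*$ is admissible. Define
$$u^t=\frac{h^t}{\|h^t\|},\quad v^t=\frac{x^t}{\|x^t\|},\quad r_t=\frac1{\|h^t\|\|x^t\|},\quad H_t=e^{\lambda t}\|h^t\|,\quad X_t=e^{\lambda t}\|x^t\|.$$
Let $\hat u,\hat v$ be the right sides of (4) at time $t$, and let $\hat p_t,\hat q_t$ be their signal coefficients. Then
$$u^{t+1}=\frac{\hat u}{\|\hat u\|},\qquad H_{t+1}=H_t\|\hat u\|,\qquad r_{t+1}=\frac{e^{2\lambda}r_t}{\|\hat u\|\|\hat v\|},$$
and likewise for $v$ and $X$. For $t'\le t$, summing (4) gives
$$u_\perp^t=\frac{H_{t'}}{H_t}u_\perp^{t'}-\kappa\sum_{t'\le s<t}\frac{H_s}{H_t}[\mathcal D_h(z^s;r_s)]_\perp. \tag{10}$$

Call $t\le n$ *safe* if $r_s\le Lr_*$, $H_s\le\sqrt L\,H_{s'}$ and $X_s\le\sqrt L\,X_{s'}$ for all $s\le s'\le t$. By (10) with $t'=0$, the iterates up to a safe time form a driven sequence. At a safe time, Lemmas 6 and 7 show that $z^t$ is regular and that
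$$(\hat p_t,\hat q_t)=(I+\kappa r_tJ)(p_t,q_t)+O(\xi\Theta_t),\qquad \hat u_\perp=u_\perp^t+O(\xi),\qquad \hat v_\perp=v_\perp^t+O(\xi). \tag{11}$$
By (C1), we may assume that $(p_0,q_0)$ is compatible of size $K^{-1/2}$.

*Step 1: the dip.* Let $t_1$ be the first time with $|\hat p_t|+|\hat q_t|>1/\log K$. We argue by induction for $t\le\min(t_1,t_*+C')$, where $C'$ is a large constant.

Before time $t_1$, (11) gives $\|\hat u\|,\|\hat v\|=1+O(\log^{-2}K)$. Hence $H_t,X_t=1+o(1)$ and $r_t=(1+o(1))e^{2\lambda t}$, so these times are safe. Also, for $t<t_1$,
$$(p_{t+1},q_{t+1})=(I+\kappa r_tJ)(p_t,q_t)+O\big((1+\kappa r_t)\Theta_t\log^{-2}K\big).$$
Put $G_t=\prod_{s<t}(1+\kappa r_s)$. Iterating gives $\Theta_t=O(G_tK^{-1/2})$ and
$$(\hat p_t,\hat q_t)=\prod_{s\le t}(I+\kappa r_sJ)\,(p_0,q_0)+O\big((t+1)G_{t+1}K^{-1/2}\log^{-2}K\big).$$
By (C2) and (C3), this pair is compatible of size $G_{t+1}K^{-1/2}$.

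Since $\log G_t=\lambda t^2+O(t)$, it follows that $t_1=t_*+O(1)$ and $r_{t_1}\asymp r_*$. For $t\le t_1$, we have $\mathrm{err}_t\ge1-|p_tq_t|/r_t=1-o(1)$. This proves the first claim.

*Step 2: emergence of the signal.* Let $s\gtrsim1/\log K$ be the size of $(\hat p_{t_1},\hat q_{t_1})$. Then $\|\hat u\|\asymp\|\hat v\|\asymp1+s$. So time $t_1+1$ is safe, and $r_{t_1+1}\asymp r_*/(1+s)^2$. The pair $(p_{t_1+1},q_{t_1+1})$ is compatible of size $\min(s,1)$.

If $s\ge r_*^{1/4}$, put $t_2=t_1+1$. Otherwise, one more use of (11) produces a compatible pair of size $\gtrsim r_*^{1/2}/\log K\ge r_*^{1/4}$, and we put $t_2=t_1+2$.

Define
$$E_t=\|u_\perp^t\|+\|v_\perp^t\|,\qquad w_t=p_t\bar q_t/r_t.$$
In both cases $t_2$ is safe, and
$$E_{t_2}\lesssim r_*^{-1/4},\qquad |\arg w_{t_2}|\le\pi-c,\qquad r_*^{-1}\lesssim|w_{t_2}|\lesssim r_*.$$
The last bounds hold because $1\lesssim\|\hat u\|,\|\hat v\|\lesssim r_t\lesssim r_*$ in the final step.

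*Step 3: Heron's iteration.* We claim that every $t\in[t_2,n]$ is safe, with $E_t\le\log^{-2}K$ and $|\arg w_t|\le\pi-c/2$. Assume this up to time $t$. Put $\beta=\log^{-4}K$, so that $n\beta=o(1)$, and let $\sigma_t$ be the principal square root of $w_t$.

We have $|p_t|,|q_t|=1+O(\beta)$ and $r_tq_t/p_t=|q_t|^2/w_t$. The angle condition gives $|1+\kappa/w_t|\asymp1+1/|w_t|$. Hence (11) yields
$$\hat p_t=p_t(1+\kappa/w_t)(1+O(\beta)),\qquad \overline{\hat q_t}=\bar q_t(1+\kappa/w_t)(1+O(\beta)).$$
Since $w_{t+1}=e^{-2\lambda}\hat p_t\overline{\hat q_t}/r_t$, we obtain, with $\mathsf H$ as in (3),
$$\sigma_{t+1}=\mathsf H(\sigma_t)(1+O(\beta)),\qquad \frac{H_{t+1}}{H_t}=e^\lambda\frac{|\sigma_{t+1}|}{|\sigma_t|}(1+O(\beta)). \tag{12}$$
The second relation also holds for $X$.

On the right half-plane, $|\arg\mathsf H(\sigma)|\le|\arg\sigma|$ and $\mathrm{Re}\,\mathsf H(\sigma)\ge e^{-\lambda}\mathrm{Re}\,\sigma$. The first inequality preserves the angle condition, because the total perturbation is $O(n\beta)$. The second inequality and (12) give, for $t_2\le s\le t+1$,
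$$\frac{H_{t+1}}{H_s}\asymp e^{\lambda(t+1-s)}\frac{\mathrm{Re}\,\sigma_{t+1}}{\mathrm{Re}\,\sigma_s}\gtrsim1.$$
Now (10) gives $E_{t+1}\lesssim r_*^{-1/4}+n\xi=o(\log^{-2}K)$. Finally, $|\sigma_{t+1}|\asymp|\sigma_t|+1/|\sigma_t|\gtrsim1$, so $r_{t+1}=O(1)$. This proves the claim.

We have $|\sigma_{t_2+1}|\lesssim e^{\lambda t_*}$, and afterwards $|\sigma_{t+1}|\le(1+O(\beta))e^{-\lambda}|\sigma_t|+O(1)$. So $\sigma_t$ lies in a fixed compact subset of the right half-plane at a time $2t_*+O(1)$.

The map $\mathsf H$ is a holomorphic self-map of that half-plane, with $\mathsf H(1)=1$ and $|\mathsf H'(1)|=|1-2\eta|<1$. By the Schwarz lemma, its iterates converge to $1$ uniformly on compact sets. Put $\mathcal E_t=|w_t-1|+E_t$. For any fixed $c_1>0$, there is therefore a time $t_3=2t_*+O(1)$ with $\mathcal E_{t_3}\le c_1$.

*Step 4: local contraction.* Suppose that $z^t$ is regular and $\mathcal E_t\le c_1$. Put $z^\star=(p_t/|p_t|)(h^\star,x^\star)$. This pair is regular, $\mathcal D(z^\star;1)=0$, and $\|z^t-z^\star\|+|r_t-1|\lesssim\mathcal E_t$. Lemma 6 gives $\|\mathcal D(z^t;r_t)\|\le\xi\mathcal E_t$.

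Repeating the calculation of Step 3 with this error gives
$$w_{t+1}-1=(1-2\eta)(w_t-1)+O(\mathcal E_t^2+\xi\mathcal E_t),\qquad E_{t+1}\le(1-\eta)E_t+O(\mathcal E_t^2+\xi\mathcal E_t).$$
Thus $\mathcal E_{t+1}\le\varrho\,\mathcal E_t$ if $c_1$ is small.

Regularity holds up to time $n$ by Step 3. At that time $\mathcal E_n\le m^{-10}$. By Lemma 4, every pair within $O(m^{-10})$ of $z^\star$ is regular, so the contraction continues for all later times. Since $\mathrm{err}_t\lesssim\mathcal E_t$ and $t_3\le3t_*$, the theorem follows for small enough $c_1$. □

## E A Localized Mode and a Trapping Region

From now on we assume the hypotheses of Theorem 2. We take $L=\log^3K$ and apply Appendices A–C with $h^\circ$ in place of $h^\star$. Put $\Lambda=K^2/m=K\delta^2$. Since $1/\delta\le r_*=K^{o(1)}$, we have $\Lambda=K^{1-o(1)}$.

The Gram matrix $\mathcal A\mathcal A^*$ has entries $P_{jk}\,a_k^Ha_j$. By Lemma 4 and (5), the absolute row sums of $\mathcal A\mathcal A^*-\Lambda I$ are $\preceq\sqrt K$. Hence the operator norm of $\mathcal A$ satisfies
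$$\|\mathcal A\|^2=(1+o(1))\Lambda. \tag{13}$$

For nonzero $u$ and $v$, define the localization and the cubic part of the gradient by
$$\mathrm{loc}(u,v)=\frac{\|\mathcal A(uv^H)\|^2}{\|\mathcal A\|^2\|u\|^2\|v\|^2},\qquad \Psi(u,v)=(T_vu,S_uv).$$
The function $\mathrm{loc}$ is unchanged by rescaling either argument. Relative errors of size $\rho$ in its arguments change it by $O(\rho)$.

The bound $\|T_vu\|\le\|\mathcal A\|^2\|u\|\|v\|^2$ always holds, and $u^HT_vu=\|\mathcal A(uv^H)\|^2$. The analogous statements hold for $S_uv$. Therefore, when $\mathrm{loc}(u,v)\ge3/5$,
$$\|T_vu\|\asymp\Lambda\|u\|\|v\|^2,\qquad \|S_uv\|\asymp\Lambda\|u\|^2\|v\|. \tag{14}$$

The offset $\mathbf 1/K$ contributes the measurements $y^\bullet=(B\mathbf 1/K)\odot\bar g$ and the matrix $F=\mathcal A^*(y^\bullet)$. Let $\phi,\psi$ be top unit singular vectors of $F$, with $F\psi=\|F\|\phi$. The next lemma shows that this pair is strongly localized.

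**Lemma 8.** *There is a deterministic number $\bar s=\bar s(K,m)\asymp\delta$ such that the following hold with probability $1-o(1)$.*

*(a) $\|y^\bullet\|_2^2=(1+o(1))/K$ and $\delta\|y^\bullet\|_1\preceq K^{-1/2}$. Also $\|F^Hu\|\le2\|Bu\|_\infty$ for all $u$.*

*(b) $\|F\|=\bar s(1+O(\xi))$ and $\|F\|_F^2\le2\|F\|^2$. The second singular value of $F$ is at most $\frac34\|F\|$.*

*(c) $\mathrm{loc}(\phi,\psi)\ge\frac23-o(1)$.*

*Proof.* Write $y^\bullet=m^{-1/2}d\odot\bar g$, where $d_j=\delta^{-2}P_{j1}$. Then $|d_j|\le1$, $\sum_j|d_j|^2=\delta^{-2}$ and $\sum_j|d_j|\preceq\delta^{-2}$. The equation $k_1+k_2=k_3+k_4$ has $(2K^3+K)/3$ solutions in $\{1,\dots,K\}^4$. Orthogonality of characters therefore gives $\sum_j|d_j|^4\ge\frac23\delta^{-2}$.

By Chebyshev's inequality, with probability $1-o(1)$,
$$\sum_j|d_j|^2|g_j|^2=(1+o(1))\delta^{-2},\qquad \sum_j|d_j|^4|g_j|^2\ge(\tfrac23-o(1))\delta^{-2}.$$
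This and $\|g\|_\infty\le L$ give the bounds on $y^\bullet$.

Lemma 4 implies $\big|\|A^H\zeta\|^2-K\|\zeta\|^2\big|\le L\sqrt K\|\zeta\|_1^2$ for every $\zeta$. Taking $\zeta=\overline{y^\bullet}\odot Bu$ gives
$$\|F^Hu\|^2=K\|y^\bullet\odot Bu\|^2+O(K^{-1/3}\|Bu\|_\infty^2). \tag{15}$$
This completes (a).

For $u=\mathbf 1/\sqrt K$ we have $Bu=\delta d$, so (15) gives $\|F\|^2\ge(\frac23-o(1))\delta^2$. On the other hand, (13) gives $\|F\|_F^2\le\|\mathcal A\|^2\|y^\bullet\|^2=(1+o(1))\delta^2$. These two bounds prove the last two claims of (b).

The function $g\mapsto\sqrt K\|\mathrm{diag}(y^\bullet)B\|$ is $\delta^2$-Lipschitz. Let $\bar s$ be its mean. Gaussian concentration and (15) give $\|F\|=\bar s+O(\delta^{3/2})$ with probability $1-o(1)$. This proves $\bar s\asymp\delta$ and the first claim of (b).

Finally, $\|F\|=\phi^HF\psi\le\|y^\bullet\|\,\|\mathcal A(\phi\psi^H)\|$. Squaring and using (13) proves (c). □

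The next lemma is deterministic. It shows that a localized pair stays localized under the cubic part of the update.

**Lemma 9.** *Let $u,v$ be unit vectors with $\mathrm{loc}(u,v)\ge3/5$, and let $0\le\varsigma\le\|\mathcal A\|^2/100$. Then*
$$\mathrm{loc}\big((T_v-\varsigma I)u,\ (S_u-\varsigma I)v\big)\ge\mathrm{loc}(u,v).$$

*Proof.* Put $Q=\|\mathcal A(uv^H)\|^2$, $Z=\mathcal A^*\mathcal A(uv^H)$ and $\theta=1-\varsigma/Q\ge59/60$. There are vectors $a\perp u$ and $b\perp v$ with
$$T_vu=Zv=Q(u+\theta a),\qquad S_uv=Z^Hu=Q(v+\theta b).$$
The new pair is $\theta Q\,(u+a,\,v+b)$.

Let $s=\|a\|^2+\|b\|^2$, and let $\vartheta Q$ be the operator norm of $(I-uu^H)Z(I-vv^H)$. Decomposing $Z$ into four orthogonal blocks gives
$$Q^2(1+\theta^2s+\vartheta^2)\le\|Z\|_F^2\le\|\mathcal A\|^2Q\le\tfrac53Q^2.$$
So $\theta^2s+\vartheta^2\le2/3$. Consequently,
$$\vartheta+\frac s4\le\vartheta+\frac{2/3-\vartheta^2}{4\theta^2}\le\sqrt{2/3}<2\theta-1,$$
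because the second expression is increasing in $\vartheta$ on $[0,\sqrt{2/3}]$.

Let $Y=(u+a)(v+b)^H$. Convexity of $\|\mathcal A(\cdot)\|^2$ gives
$$\|\mathcal A(Y)\|^2\ge Q+2\,\mathrm{Re}\,(a^HZv+u^HZb+a^HZb)\ge Q(1+2\theta s-\vartheta s).$$
The right side is at least $Q(1+s+s^2/4)\ge Q\|Y\|_F^2$. □

## F Divergence below the Threshold

*Proof of Theorem 2.*

*Step 1: choice of the offset.* Let $t_{\max}$ be the largest integer with $\delta e^{2\lambda t_{\max}}\le\xi^4/2$. Put $k_0=\lceil2\log\log K\rceil$ and $\tau=t_{\max}-k_0$. If $C_\eta$ is large, the two assumed bounds on $m$ give
$$e^{2\lambda\tau}\ge\delta^{-1/2},\qquad t_{\max}\le t_*-c\log\log K. \tag{16}$$

Define
$$\gamma_t=\kappa\nu\bar s\,e^{2\lambda t},\qquad \Pi_t=\prod_{s<t}(1+\gamma_s),\qquad \gamma=\gamma_{\tau-1}.$$
Choose the unique $\nu>0$ for which $\Pi_{\tau-1}=1/\delta$. This condition reads
$$\log(1/\delta)=\sum_{i=1}^{\tau-1}\log(1+\gamma e^{-2\lambda i}).$$
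For $1\le\gamma\le e^{2\lambda\tau}$, the right side equals $(\log\gamma)^2/(4\lambda)+O(1+\log\gamma)$. By monotonicity and (16), the solution lies in this range. Hence
$$\log\gamma=\sqrt{2\lambda\log(m/K)}+O(1).$$
In particular, $\tau/\gamma\to0$ and $\gamma\delta\to0$.

Moreover, $\nu\asymp\gamma\xi^{-4}e^{2\lambda k_0}$, which gives the stated bound on $\nu$. The normalizing factor $\omega=\|h^\circ+\nu\mathbf 1/K\|^{-1}$ is $1+O(K^{-1/3})$. Since $\|B\mathbf 1/K\|_\infty\le m^{-1/2}$, we also get $\mu\le2(\log K+\nu)$.

*Step 2: a reference sequence.* Recall that $N$, $\mathcal D$ and the signal coefficients now refer to $h^\circ$. The actual data satisfy
$$\mathcal A^*(y)=\omega(h^\circ x^{\star H}+N+\nu F),$$
and so $\|\mathcal A^*(y)\|\le K^{o(1)}$.

Put $z^t=(u^t,v^t)=e^{\lambda t}(h^t,x^t)$ and $r_t=\omega e^{2\lambda t}$. These gains are admissible for $t\le t_{\max}$. Define the operators
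$$M(u,v)=\frac{(Fv,F^Hu)}{\|F\|},\qquad W_t(u,v)=\Big(\frac u{\|v^t\|^2},\frac v{\|u^t\|^2}\Big).$$
The operator $M$ is Hermitian and has norm one. The calculation behind (4) gives
$$z^{t+1}=z^t+\kappa W_t\big[r_t(q_th^\circ,p_tx^\star)-\mathcal D(z^t;r_t)+r_t\nu\|F\|Mz^t\big].$$

Define a reference sequence by $\tilde z^0=z^0$ and
$$\tilde z^{t+1}=\tilde z^t+\kappa W_t\big[r_t(q_th^\circ,p_tx^\star)-\mathcal D(\tilde z^t;r_t)\big].$$
It uses the scalars $p_t,q_t,W_t$ of the actual iterates. Put $\Delta^t=z^t-\tilde z^t$.

The initial pair is independent of $F$. By Lemma 8, Markov's inequality and (C1), we may assume that
$$|p_0|+|q_0|+\|Mz^0\|=O(K^{-1/2}),$$
and that $(\phi^Hh^0,\psi^Hx^0)$ is compatible of size $K^{-1/2}$. We apply Lemma 7 to the $K$ vectors given by $\ell^H=(\bar B_{jk}y_j^\bullet)_j$.

Call $t<t_{\max}$ *quiet* if every $s\le t$ satisfies
$$\|\Delta^s\|\le\delta^{-2}K^{-1/2}\quad\text{when }s\le\tau,\qquad \|\Delta^s\|\le K^{-0.01}\quad\text{when }s>\tau.$$
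We claim that, if $t$ is quiet, then $(\tilde z^s)_{s\le t+1}$ is a driven sequence whose signal coefficients satisfy $\Theta_{t+1}\le\delta^2$.

Assume this up to some time $s\le t$. Then (6) gives $\|\tilde z^s-z^0\|=O(\xi)$, so $W_s=I+O(\xi)$. The coefficients of the next term of the sequence are therefore bounded. By (7),
$$\Theta_{s+1}\le Ce^{2\lambda s}(\Theta_s+\|\Delta^s\|).$$
Iterate this inequality, treating the times up to $\tau$ and after $\tau$ separately. The result is
$$\Theta_{s+1}\le e^{\lambda t_{\max}^2+O(t_{\max})}\,\delta^{-2}K^{-1/2}+k_0(C/\delta)^{k_0}K^{-0.01}.$$
Recall that $\log(1/\delta)\le2\lambda t_*$. By (16), the first term is at most $e^{-c't_*\log\log K}$. The second is $K^{-0.01+o(1)}$. Both are $o(\delta^2)$, which proves the claim.

*Step 3: the recursion for the difference.* Let $t$ be quiet. The vector $\tilde z^t-z^0$ consists of $\varepsilon^t$ and signal components of size $O(\delta^2)$. Lemma 8(a) and (6) give three estimates:

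- $\|F^H(\tilde u^t-h^0)\|\preceq\xi^3m^{-1/2}$;
- each coordinate of $F\varepsilon_v^t$ is $\preceq\xi^3(mK)^{-1/2}$;
- $\delta^2\|Fx^\star\|\le\delta^2\|y^\bullet\odot g\|\preceq\delta m^{-1/2}$.

Dividing by $\|F\|\asymp\delta$ gives $\|M(\tilde z^t-z^0)\|\le\xi K^{-1/2}$.

Next, for a regular pair $\tilde z$ of bounded norm and any $\Delta$,
$$\mathcal D(\tilde z+\Delta;r_t)-\mathcal D(\tilde z;r_t)=\Psi(\Delta)+O\big(\xi\|\Delta\|+\sqrt\Lambda\|\Delta\|^2+\|\Delta\|^3\big). \tag{17}$$
The linear term is covered by Lemma 6. To bound a quadratic term of $\Psi$, test it against a unit vector. It becomes a sum over $j$ of products of four factors, one of which comes from $\tilde z$. By Cauchy–Schwarz, it is at most $\max(\|T_{\tilde v}\|,\|S_{\tilde u}\|)^{1/2}\|\mathcal A\|\,\|\Delta\|^2$. Here $T_{\tilde v}$ and $S_{\tilde u}$ are bounded, by regularity and Lemma 6. The remaining terms come from $\|v\|^2u$ and $\|u\|^2v$.

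Since $\kappa r_t\nu\|F\|=\gamma_t(1+O(\xi))$, at every quiet time we obtain
$$\begin{aligned}\Delta^{t+1}={}&(I+\gamma_tM)\Delta^t+\gamma_tMz^0-\kappa W_t\Psi(\Delta^t)\\&+O\big(\xi(1+\gamma_t)(\|\Delta^t\|+K^{-1/2})+\sqrt\Lambda\|\Delta^t\|^2\big).\end{aligned} \tag{18}$$

*Step 4: linear growth up to time $\tau$.* Keeping only the first two terms of (18) gives the solution
$$\Delta_{\rm lin}^t=\Big(\prod_{s<t}(I+\gamma_sM)-I\Big)z^0.$$
The polynomial in $M$ has nonnegative coefficients and no constant term. Hence $\|\Delta_{\rm lin}^t\|\le\Pi_t\|Mz^0\|=O(\Pi_tK^{-1/2})$.

Suppose that $\|\Delta^s-\Delta_{\rm lin}^s\|\le\Pi_sK^{-1/2}$ for all $s\le t$, where $t<\tau$. Then $t$ is quiet, and $\sqrt\Lambda\|\Delta^t\|=O(\delta\Pi_t)=O(1)$. The omitted terms of (18) are at most
$$O\Big(\xi+\frac{\delta\Pi_t}{1+\gamma_t}\Big)\Pi_{t+1}K^{-1/2}=O(\xi+1/\gamma)\,\Pi_{t+1}K^{-1/2}.$$
The last step uses $\delta\Pi_{\tau-1}=1$, and $\delta\Pi_t=O(1/\gamma)$ for $t\le\tau-2$. Each later step amplifies an error by at most $1+\gamma_s$. Since $\tau(\xi+1/\gamma)=o(1)$, the induction closes, and
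$$\Delta^\tau=\Delta_{\rm lin}^\tau+o(\Pi_\tau K^{-1/2}).$$

On the span of $(\phi,0)$ and $(0,\psi)$, the operator $M$ acts as $J$. On the orthogonal complement its norm is at most $3/4$. The part of $\Delta_{\rm lin}^\tau$ in that complement has norm at most $\frac43\prod_{s<\tau}(1+\frac34\gamma_s)\|Mz^0\|$. This is $o(\Pi_\tau K^{-1/2})$, because the number of $s<\tau$ with $\gamma_s\ge1$ tends to infinity.

By (C2), it follows that
$$\Delta^\tau=\Pi_\tau K^{-1/2}\big[(a\phi,b\psi)+o(1)\big],\qquad |a|\asymp|b|\asymp1.$$
Time $\tau$ is quiet, since $\Pi_\tau=(1+\gamma)/\delta=o(\delta^{-2})$. Put $\zeta_t=\sqrt\Lambda\|\Delta^t\|$. Then $\zeta_\tau\asymp\gamma$, and Lemma 8(c) gives $\mathrm{loc}(\Delta^\tau)\ge\frac23-o(1)$.

*Step 5: cubic growth.* Let $\beta_t\ge1$ be the ratio of the larger to the smaller norm of the two components of $\Delta^t$. Let $\tau'>\tau$ be the first time with $\|\Delta^t\|>K^{-0.34}$. We prove by induction that, for $t=\tau+i\le\tau'+1$,
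$$\beta_t\le C_1^{\,i+1},\qquad \zeta_t\ge\zeta_\tau^{\,2^i},\qquad \mathrm{loc}(\Delta^t)\ge\mathrm{loc}(\Delta^\tau)-C_2\sum_{\tau\le s<t}\frac{\beta_s^2}{\zeta_s}, \tag{19}$$
and that all times up to $\tau'$ are quiet. The first two bounds make the sum $O(1/\gamma)$, so the localization stays above $\frac23-o(1)$.

Assume (19) at a quiet time $t$. Then $\gamma_t\lesssim\gamma e^{2\lambda i}\lesssim\zeta_t$. So all terms of (18) other than the cubic one are $O(\zeta_t\|\Delta^t\|)$. By (14), each component of the cubic term has norm $\gtrsim\beta_t^{-2}\zeta_t^2\|\Delta^t\|$.

Each component of $\Delta^{t+1}$ therefore equals that of $-\kappa W_t\Psi(\Delta^t)$, up to a relative error $O(\beta_t^2/\zeta_t)$. Equation (14) now gives
$$\beta_{t+1}\le C_1\beta_t,\qquad \beta_t^{-2}\zeta_t^3\lesssim\zeta_{t+1}\lesssim\zeta_t^3,$$
and in particular $\zeta_{t+1}\ge\zeta_t^2$. Lemma 9 with $\varsigma=0$ gives the third bound in (19).

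To check quietness, note that the second bound in (19) forces $\tau'-\tau\le\log_2\log K+1<k_0$. Also, for $t<\tau'$ we have $\|\Delta^{t+1}\|\lesssim\Lambda K^{-1.02}=o(K^{-0.01})$. This completes the induction.

At time $t=\tau'+1$ we have
$$\|\Delta^t\|\ge K^{-0.03},\qquad \beta_t=K^{o(1)},\qquad \mathrm{loc}(\Delta^t)\ge\tfrac23-o(1).$$
By Step 2, $\tilde z^t$ is still regular and has bounded norm.

*Step 6: the localized mode takes over.* Keep $t=\tau'+1$. The expansion used for (17) gives
$$\Psi(z^t)=\Psi(\Delta^t)+O\big(\sqrt\Lambda\|\Delta^t\|^2+(1+\|\Delta^t\|)^3\big).$$
Each component of $\Psi(\Delta^t)$ has norm at least $K^{1-o(1)}\|\Delta^t\|^3$. The relative error in each component is therefore $O(K^{-0.4})$. In particular, $u^t$ and $v^t$ are nonzero.

The update (2) reads
$$e^{-\lambda}\|v^t\|^2u^{t+1}=-\eta T_{v^t}u^t+\|v^t\|^2u^t+\eta e^{2\lambda t}\mathcal A^*(y)v^t,$$
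and similarly for $v^{t+1}$. The last two terms are at most $K^{o(1)}(1+\|\Delta^t\|)^3$, so they too contribute a relative error $O(K^{-0.4})$.

Write $R_s=\|h^s\|\|x^s\|$. Lemma 9 and (14) give
$$\mathrm{loc}(h^{t+1},x^{t+1})\ge\tfrac23-o(1),\qquad R_{t+1}\ge K^{2-o(1)}\frac{\|\Delta^t\|^6}{(1+\|\Delta^t\|)^4}\ge K.$$

*Step 7: the iterates never return.* Suppose that $R_s\ge K$ and $\mathrm{loc}(h^s,x^s)\ge3/5$. Let $u,v$ be the normalized iterates. Then
$$\frac{h^{s+1}}{\|h^s\|}=-\eta(T_v-\eta^{-1}I)u+\frac\eta{R_s}\mathcal A^*(y)v,$$
and similarly for $x^{s+1}$. The first term has norm at least $\eta\Lambda/2$. The second has relative size at most $1/R_s$.

Lemma 9 with $\varsigma=1/\eta$ now gives
$$\mathrm{loc}(h^{s+1},x^{s+1})\ge\mathrm{loc}(h^s,x^s)-O(1/R_s),\qquad R_{s+1}\ge(\eta\Lambda/4)^2R_s\ge KR_s.$$
The total loss of localization over all steps is $O(1/K)$, so the two hypotheses persist forever. By (16), $\tau'+2\le t_*$. This proves $R_s\ge K^{s-t_*}$ for all $s\ge t_*$.

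Finally, consider Gaussian starting points. Their directions are uniform, and their norms are $1+O(K^{-1/3})$ with probability $1-o(1)$. Divide $u^t$ by $\|h^0\|$ and $v^t$ by $\|x^0\|$ in Step 2. By (4), this only multiplies each $r_t$ by $1+O(K^{-1/3})$. That factor is absorbed in $\omega$, and the argument is unchanged. □
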